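# A Short Proof of Optimal Item Ranking under the Rasch Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the problem of ordering test items by the entropy of the responses they elicit under the Rasch model. Suppose that the absolute item difficulties are distinct and that the student abilities are drawn independently from a density that is symmetric and unimodal about zero. Vats, Lan, Studer, and Baraniuk showed that sorting by absolute difficulty then gives the entropy ranking, except with a probability that decays exponentially in the number of students. We give a shorter, self-contained proof, which compares neighboring items using one reflection and the convexity of the exponential function. The proof computes no derivative and quotes no concentration or unimodality theorem. Under the same assumptions, it yields a slightly stronger bound and also covers ranking by Fisher information.**

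## I. Introduction

Choosing informative questions from an item bank is a basic task in test design [1]. In the Rasch model [2], the response to an item is most uncertain when the item's difficulty equals the student's ability. An instructor who does not know the individual abilities can instead favor items whose difficulty is close to the mean ability. Vats, Lan, Studer, and Baraniuk [3] call this rule Rank-Rasch. For independent abilities with a symmetric unimodal density and distinct absolute difficulties, they prove that it agrees, with high probability in a large class, with the entropy ranking computed from the true abilities.

The proof in [3], which is the only one we know of, has two parts. First, Hoeffding's inequality [4] places the average entropy of every item close to its expectation. Second, the expected entropy is analyzed as a function of the difficulty. An explicit formula shows that this function is even, and differentiating under the integral and folding the result shows that it is monotone on the positive axis. The second part is an instance of Wintner's theorem on symmetric unimodal convolutions [5]; see also [6]–[8]. Quoting that theorem would only move the work to its proof, which usually decomposes the functions into mixtures of indicators of intervals.

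Our contribution is a direct proof that treats two items at a time. Reflecting an ability about the midpoint of the two difficulties exchanges the two entropies. Of an ability and its mirror image, the one nearer to zero has at least as large a density, and it favors the item that Rank-Rasch prefers. This observation replaces both the symmetry and the derivative calculations. It then remains to control only the *sign* of a sum, which takes two lines.

Both tools are classical. The reflection is the basic step of two-point rearrangement [9], [10, Sec. 6], and our identity can be viewed as a finite-difference form of the folded integral in [3]. The tail estimate is the exponential moment argument of Chernoff [11] and Hoeffding [4], in a case where it has a simple closed form. We carry out both steps in full.

Section II fixes the model, and Section III recalls the algorithm and its assumptions. Section IV states the theorem, and Section V concludes. The Appendix contains the complete proof.

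## II. The Rasch Model

There are $Q\ge 2$ items with difficulties $\mu_1,\dots,\mu_Q$ and $N\ge1$ students with abilities $a_1,\dots,a_N$. Let $Y_{i,j}\in\{0,1\}$ indicate whether student $j$ answers item $i$ correctly. Given the parameters, the responses are independent and

$$P(Y_{i,j}=1\mid \mu_i,a_j)=p(a_j-\mu_i),\qquad p(x)=\frac{1}{1+e^{-x}}. \tag{1}$$

Throughout, $\log$ denotes the natural logarithm.

## III. Ranking Items by Difficulty

We work under the assumptions of [3]:

(A1) The difficulties are known.

(A2) The abilities are independent copies of a mean-zero random variable $a$ whose density $f$ is even and non-increasing on $[0,\infty)$.

The algorithm uses only the difficulties.

> **Rank-Rasch.** List the items in increasing order of $|\mu_i|$.

As in [3, Thm. 1], we assume that there are no ties and label the items so that

$$|\mu_1|<|\mu_2|<\cdots<|\mu_Q|. \tag{2}$$

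Rank-Rasch therefore returns $\sigma=(1,2,\dots,Q)$.

## IV. Optimality of Sorting by Difficulty

Section IV-A defines the ranking against which Rank-Rasch is measured. Section IV-B bounds the probability that the two rankings differ.

### A. The Entropy Ranking

Let $h(x)$ be the entropy, *in bits*, of a Bernoulli variable with parameter $p(x)$. Binary entropy is a strictly decreasing function of $|p-\frac12|$, and $|p(x)-\frac12|=\frac12\tanh(|x|/2)$. Hence

$$0<h\le 1,\quad\text{and } h(x) \text{ is a strictly decreasing function of } |x|. \tag{3}$$

The proof uses nothing else about $h$. Given the abilities, the entropy in nats of the $N$ responses to item $i$ is

$$S_i=(\log 2)\sum_{j=1}^N h(a_j-\mu_i). \tag{4}$$

> **Optimal-Rank.** List the items in decreasing order of $S_i$, with any rule for ties.

We write $\sigma^{\rm opt}$ for this ranking. The smallest expected entropy gap between neighboring items, in nats, is

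$$E_{\min}=(\log 2)\min_{1\le i<Q}\mathbb{E}\big[h(a-\mu_i)-h(a-\mu_{i+1})\big]. \tag{5}$$

This is the quantity defined in [3, Eq. (8)].

### B. Main Result

**Theorem 1.** *Under the Rasch model (1), assume (A1), (A2), and (2). Then $E_{\min}>0$ and*

$$\mathbb{P}(\sigma=\sigma^{\rm opt})\ \ge\ 1-(Q-1)\left(1-\frac{E_{\min}^2}{(\log 2)^2}\right)^{N/2}. \tag{6}$$

*In particular,*

$$\mathbb{P}(\sigma=\sigma^{\rm opt})\ \ge\ 1-2Q\exp\left(-\frac{NE_{\min}^2}{2\log 2}\right). \tag{7}$$

Inequality (7) is the main theorem of [3]. The proof, given in the Appendix, writes $S_i-S_{i+1}$ as a sum of independent bounded terms. The reflection shows that these terms have positive mean, and convexity shows that their sum is then unlikely to be non-positive. Several remarks follow.

**Remark 1.** The exponent in [3, Thm. 1] is printed as $-NE_{\min}^2/2\log 2$. Inequality (7) is the stronger of its two possible readings, so both are covered. The display [3, Eq. (11)] omits the factor $2$, although the substitution described there produces the exponent in (7). We do not claim that variant.

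**Remark 2.** By (6), the error probability is at most $\epsilon\in(0,1)$ whenever

$$N\ge \frac{2(\log 2)^2}{E_{\min}^{2}}\log\frac{Q-1}{\epsilon}.$$

For fixed items and a fixed density $f$, it therefore tends to zero as $N$ grows. This conclusion needs $E_{\min}>0$, whereas [3, Lemma 1] states only weak monotonicity. A reader interested only in (6) and (7) may skip the last paragraph of the Appendix, which proves strictness.

**Remark 3.** The Fisher information that one response carries about the student's ability is $p(x)(1-p(x))$, where $x=a_j-\mu_i$. The function $4p(x)(1-p(x))=1/\cosh^2(x/2)$ also satisfies (3). Under the assumptions of Theorem 1, the same proof thus shows that Rank-Rasch orders the items by their Fisher information, summed over students, with probability at least $1-(Q-1)(1-16F_{\min}^2)^{N/2}$. Here $F_{\min}>0$ is the smallest expected gap in Fisher information between neighboring items for one student. A result of this kind is announced without proof in [3, Remark 4].

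## V. Conclusion

We have reproved the optimality theorem for Rank-Rasch under its original assumptions, with a smaller error bound. The simplification comes from working with the entropy difference of two neighboring items. This difference is bounded and changes sign under a reflection, so the explicit formula for the entropy is never needed.

## Appendix

Fix $i<Q$, put $u=\mu_i$ and $v=\mu_{i+1}$, and define

$$D(x)=h(x-u)-h(x-v),\qquad \delta_i=\mathbb{E}[D(a)].$$

By (3), $|D|<1$, and by Lemma 1 below, $\delta_i\ge0$. We can therefore write $\delta_i=\tanh t$ with $t\ge0$. A convex function lies below its chord, so $e^{-tz}\le\cosh t-z\sinh t$ for $|z|\le1$. By (4), the product $\prod_j e^{-tD(a_j)}$ is at least $1$ whenever $S_i\le S_{i+1}$. Taking expectations and using independence,

$$\mathbb{P}(S_i\le S_{i+1})\le\big(\mathbb{E}[e^{-tD(a)}]\big)^N\le(\cosh t-\delta_i\sinh t)^N=(1-\delta_i^2)^{N/2}. \tag{8}$$

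The last two expressions are equal because both are $(\cosh t)^{-N}$.

If none of the $Q-1$ events $\{S_i\le S_{i+1}\}$ occurs, then $\sigma^{\rm opt}=\sigma$. Since $E_{\min}/\log2=\min_i\delta_i$, which is positive by Lemma 1, summing (8) over $i$ gives (6). Finally, (7) follows from $1-y\le e^{-y}$ and $(\log 2)^2<\log 2$. This proves Theorem 1 once the following lemma is established.

**Lemma 1.** *Under (A2) and (2), $\delta_i>0$.*

*Proof.* Let $x^*=u+v-x$. Since $h$ is even, $D(x^*)=-D(x)$. Substituting $x^*$ for $x$ in $\delta_i=\int D(x)f(x)\,\mathrm{d}x$ and adding the two integrals gives

$$2\delta_i=\int_{-\infty}^{\infty}D(x)\,\big(f(x)-f(x^*)\big)\,\mathrm{d}x. \tag{9}$$

Because $|u|<|v|$, the numbers $v-u$ and $v+u$ are nonzero and have the same sign. Hence

$$(x-v)^2-(x-u)^2=(v-u)(x^*-x)\qquad\text{and}\qquad (x^*)^2-x^2=(v+u)(x^*-x)$$

also have the same sign. By (3), $D(x)$ has the sign of the first quantity. By (A2), $f(x)-f(x^*)$ is zero or has the sign of the second. The integrand in (9) is therefore nonnegative, and $\delta_i\ge0$.

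For strictness, note that $D$ vanishes only at the point where $x=x^*$. If $\delta_i=0$, then (9) forces $f(x)=f(x^*)=f(x-u-v)$ for almost every $x$. This is impossible, since a probability density on $\mathbb{R}$ cannot have the nonzero period $u+v$. □
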